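# A SHARP THRESHOLD FOR JOINT INVERSE COVARIANCE ESTIMATION AT SUBPOLYNOMIAL DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two Gaussian graphical models on $p$ nodes have degree at most $d$ and normalized edge weights at least $\lambda$. Inside a known cluster they have the same edges, with possibly different weights. Sihag and Tajer gave a lower bound on the number of samples needed to estimate their inverse covariance matrices to entrywise accuracy $\delta/2$. We determine this number up to a factor $1+o(1)$ when $d=p^{o(1)}$, $\delta\to0$ and $d\min\{\lambda^2,\delta^2\}=O(\delta)$. Diagonal entries are at most one, and no condition number bound is assumed. For a cluster holding a fixed fraction of the nodes, the threshold is asymptotically at least 64 times the earlier bound and equals the threshold for one graph. If $p^{\alpha+o(1)}$ nodes lie outside the cluster, the largest factor that joint estimation saves in this regime is $\min\{2,(1+\sqrt{5-4\sqrt\alpha})^2/4\}$.

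***Index Terms*—** Gaussian graphical models, inverse covariance estimation, sharp thresholds, structural similarity.

## 1. INTRODUCTION

When two networks share part of their structure, samples from one carry information about the other. Sihag and Tajer [1] studied this effect for graphical models that agree on a known cluster of $\zeta p$ nodes. Their Theorem 3 states that estimating Gaussian inverse covariance matrices to entrywise accuracy $\delta/2$ requires

$$n>\max\left\{\frac{\log(\zeta pd/4)-2}{8\delta^2},\ \frac{\log((1-\zeta)pd/4)-2}{4\delta^2}\right\}\tag{1}$$

samples per graph. They assessed the benefit of sharing by comparing (1) with a lower bound for one graph. That comparison suggests a saving by a factor of two once roughly $\sqrt p$ or fewer nodes lie outside the cluster.

Comparing two lower bounds does not determine the actual saving. In the regime stated in the abstract, we raise (1) to its exact asymptotic value and construct a decoder that attains it. The saving depends on the accuracy and the edge strength as well as on the cluster. It vanishes for every cluster when $d\delta\to0$. When $d\delta\to\infty$, it can be a factor of two for identical edge sets, yet one node outside the cluster removes it.

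### 1.1. Related Work

The bound (1) extends the single-graph bound of [2]. Further results on structure recovery with side information appear in [3]. Estimators for several related Gaussian models are developed in [4–6], and minimax rates for a transfer learning formulation are given in [7].

The closest estimation result is due to Ren, Sun, Zhang and Zhou [8]. For one graph with bounded spectrum, $d\le c_0n/\log p$ and $p\ge d^{\nu}$ with $\nu>2$, they show that the entrywise minimax error has order $\sqrt{\log p/n}+d\log p/n$. A debiased estimator attaining this order is studied in [9]. Condition number assumptions are removed in [10, 11] for recovery of the edge set. To our knowledge, these works identify neither the leading constant for entrywise estimation nor its dependence on a shared cluster.

Our lower bound uses the idea of undetectable weak neighbors from [8]. It also uses likelihood truncation from sparse mixture detection [12, 13] and the balance between two extreme deviations familiar from variable selection [14]. Our decoder combines a sequential one-step estimator [15], multiplicative weights [16], defensive forecasting [17] and orthogonal matching pursuit [18]. The main new step is Lemma 3, which bounds the bias with the sharp constant for arbitrarily correlated variables.

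## 2. GRAPH MODEL

Let $V=\{1,\dots,p\}$. For $i\in\{1,2\}$, let $\Theta_i$ be a positive definite $p\times p$ matrix. The graph $\mathcal G_i$ joins distinct nodes $u,v$ when $\Theta_i(u,v)\ne0$, and $N_i(u)$ denotes the neighborhood of $u$ in it.

A decoder receives $n$ samples from $\mathcal N(0,\Theta_1^{-1})$ and $n$ samples from $\mathcal N(0,\Theta_2^{-1})$, all independent. It returns $\hat\Theta_1$ and $\hat\Theta_2$. A cluster $V_c\subseteq V$ is known. The $r=p-|V_c|$ remaining nodes are called *private*.

## 3. PROBLEM FORMULATION

**Definition 1.** *The class $\mathcal G_d(\lambda,V_c)$ consists of the pairs $(\Theta_1,\Theta_2)$ such that:*

1. *both graphs have degree at most $d$;*
2. *$|\Theta_i(u,v)|\ge\lambda\sqrt{\Theta_i(u,u)\Theta_i(v,v)}$ on every edge of $\mathcal G_i$;*
3. *the graphs have the same edges inside $V_c$;*
4. *all diagonal entries are at most one.*

The first three conditions describe the class in [1]. They are invariant under scaling, so an absolute error criterion needs a normalization such as the fourth.

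### 3.1. Recovery Criteria

Define

$$\mathsf P_{\min}=\sup_{\mathcal G_d(\lambda,V_c)}\mathbb P\Big[\min_{i}\|\hat\Theta_i-\Theta_i\|_\infty\ge\delta/2\Big],$$

where $\|\cdot\|_\infty$ is the largest absolute entry. This is criterion (8) of [1], with the inequality oriented to describe an error. It counts an error only when both estimates are inaccurate. Define $\mathsf P_{\max}$ in the same way with $\max_i$. We prove necessity for $\mathsf P_{\min}$ and sufficiency for $\mathsf P_{\max}$.

### 3.2. Asymptotic Regime

Throughout, $p\to\infty$ and

$$1\le d=p^{o(1)},\qquad \delta\to0,\qquad d\min\{\lambda^2,\delta^2\}=O(\delta).\tag{2}$$

The last condition holds for every $\lambda$ when $\delta=O(1/d)$, the regime discussed in [1]. It also holds whenever $d\lambda^2=O(\delta)$.

We assume that either $r\ge1$ and $\log r/\log p\to\alpha\in[0,1]$, or $r=0$. In the second case we set $\alpha=0$.

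### 3.3. Comparison with Separate Estimation

Fix an error level $\eta\in(0,1/4)$. Let $n_{\rm j}$ be the least $n$ for which some decoder has $\mathsf P_{\min}\le\eta$. Let $n_{\rm s}$ be the corresponding number for one graph. The saving considered in [1] is $D=2(n_{\rm s}-n_{\rm j})$.

## 4. MAIN RESULTS

### 4.1. The Threshold

Write $[x]_\lambda=x$ if $x>\lambda^2$, and $[x]_\lambda=0$ otherwise. For $\sigma>0$, define

$$\begin{aligned}A_1(\sigma)&=2\sqrt2\,\sigma+d\,[\sigma^2-\lambda^2]_\lambda,\\ A_2(\sigma)&=2\sqrt{2\alpha}\,\sigma+d\,[\sigma^2]_\lambda,\\ A_3(\sigma)&=(\sqrt2+\sqrt{2\alpha})\,\sigma+d\,[\alpha\sigma^2]_\lambda.\end{aligned}$$

Let $w=\max\{A_1,A_2,A_3\}$ if $r\ge1$, and $w=A_1$ if $r=0$. The function $w$ is left-continuous, and $w(\sigma)/\sigma$ is nondecreasing. Set

$$\sigma_*=\max\{\sigma:w(\sigma)\le\delta\},\qquad n_*=\frac{2\log p}{\sigma_*^2}.$$

**Theorem 1 (Necessity).** *In the regime of Section 3.2, fix $\epsilon\in(0,1)$ and let $n\le(1-\epsilon)n_*$. Every decoder has $\mathsf P_{\min}\ge1/4-o(1)$. If $r=0$ or $\alpha>0$, every decoder has $\mathsf P_{\min}\to1$.*

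**Theorem 2 (Sufficiency).** *In the regime of Section 3.2, fix $\epsilon>0$ and let $n\ge(1+\epsilon)n_*$. Some decoder has $\mathsf P_{\max}\to0$.*

Hence $n_{\rm j}\sim n_*$. Taking $V_c=\emptyset$ gives $n_{\rm s}$.

In each $A_j$, the linear term is sampling noise and the bracket accounts for neighbors that cannot be located. The term $A_1$ comes from cluster nodes with neighbors in the cluster, $A_2$ from private nodes, and $A_3$ from cluster nodes with private neighbors. Three cases of (2) are of particular interest.

1. **Fixed $\zeta<1$.** Here $\alpha=1$, so $w=A_2$ and
$$n_{\rm j}\sim n_{\rm s}\sim\max\left\{\frac{16}{\delta^2},\ \min\left\{\frac{(2+\sqrt{4+2d\delta})^2}{\delta^2},\ \frac2{\lambda^2}\right\}\right\}\log p.$$
The bound (1) is asymptotic to $\log p/(4\delta^2)$. The improvement is thus a factor of at least $64$, and for $\lambda=0$ it is $4(2+\sqrt{4+2d\delta})^2$. Also, $D=o(n_{\rm s})$.

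2. **$d\delta\to0$.** The brackets contribute $o(\delta)$. Hence $n_{\rm j}\sim n_{\rm s}\sim16\log p/\delta^2$ for every cluster, including $V_c=V$.

3. **$d\delta\to\infty$ and $d\lambda^2/\delta\to x<\infty$.** The linear terms contribute $o(\delta)$, and $n_{\rm s}\sim2d\log p/(\delta\max\{1,x\})$. If $r=0$, then $n_{\rm s}/n_{\rm j}\to1+\min\{1,x\}$. If $r\ge1$, then $n_{\rm s}/n_{\rm j}\to1$.

### 4.2. The Largest Possible Saving

**Corollary 1.** *In the regime of Section 3.2,*

$$\limsup\frac{n_{\rm s}}{n_{\rm j}}\le\Gamma(\alpha)\triangleq\min\left\{2,\ \frac{(1+\sqrt{5-4\sqrt\alpha})^2}{4}\right\}.$$

*For $\alpha<1$ and $y=\sqrt{\Gamma(\alpha)}$, the ratio tends to $\Gamma(\alpha)$ when $d\to\infty$, $\delta=8y(y-1)/d$ and $\lambda=2\sqrt2(y-1)/d$. In particular, a factor of two is attainable exactly when $\alpha\le3-2\sqrt2$.*

*Proof.* Write the single-graph value of $\sigma_*$ as $\sigma_*/y$, and suppose $y>1$. Just above this value, the single-graph function $w$ exceeds $\delta\ge2\sqrt2\sigma_*$. Its bracket is therefore nonzero there, so $\lambda\le\sigma_*/y$. With $x=d\sigma_*/(2\sqrt2)$, we obtain

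$$\frac1y+\frac x{y^2}\ge\frac{w(\sigma_*)}{2\sqrt2\sigma_*}.$$

The right side is at least one, so $x\ge y^2-y$. If $y^2>2$, the term $A_1$ makes it at least $1+x(1-y^{-2})$, which is impossible. If $r\ge1$, the term $A_2$ makes it at least $\sqrt\alpha+x$, which gives $\sqrt\alpha\le1+y-y^2$. Thus $y^2\le\Gamma(\alpha)$.

For the stated parameters, take $\sigma=y\lambda$. The brackets in $A_1$ and $A_3$ vanish because $y^2\le2$ and $\sqrt\alpha\le1+y-y^2\le1/y$. Substitution gives $A_2(\sigma)\le A_1(\sigma)=\delta$, so $\sigma_*=y\lambda$. The single-graph value is $\lambda$, since $2\sqrt2\lambda+d\lambda^2=\delta$. ∎

Both main proofs use

$$\sigma_*+d\sigma_*^2=O(\delta).\tag{3}$$

To see this, note that $\sigma_*\le\delta$. If $\sigma_*^2>2\lambda^2$, then $A_1(\sigma_*)\le\delta$ gives $d\sigma_*^2\le2\delta$. Otherwise (2) applies. In both proofs we may pass to subsequences.

## 5. PROOF OF THEOREM 1

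It suffices to take $n=\lfloor(1-\epsilon)n_*\rfloor$. Put $\sigma=\sqrt{2\log p/n}$. Fix $\kappa>0$ with $\sigma\ge(1+\kappa)^3\sigma_*$, and let $\sigma_0=(1+\kappa)\sigma_*$. Monotonicity of $w(\sigma)/\sigma$ gives $w(\sigma_0)\ge(1+\kappa)\delta$.

We may assume that $w(\sigma_0)=A_j(\sigma_0)$ for a fixed $j$. We can take $j=2$ when $\alpha=1$, and $j\ne3$ when $\alpha=0$.

### 5.1. An Ensemble of Stars

Choose disjoint sets $U$ of hubs and $W$ of potential leaves, with $|U|=p^{a+o(1)}$ and $|W|=p^{c+o(1)}$, as follows.

| $j$ | $U$ | $W$ | $(a,c)$ |
|---|---|---|---|
| 1 | cluster | cluster | $(1,1)$ |
| 2 | private | arbitrary | $(\alpha,1)$ |
| 3 | cluster | private | $(1,\alpha)$ |

Let $\mu=\min\{a,c\}$, and let $b$ be the bracket in $A_j(\sigma_0)$. Define

$$g=\sqrt{2a}\,\sigma+\sqrt{2\mu}\,\sigma_0,\qquad\beta_1=(1+\kappa)\sqrt b.$$

Set $\beta_2=\max\{(1+\kappa)\lambda,\sigma^2\}$ if $j=1$ and $b>0$, and $\beta_2=0$ otherwise. For large $p$,

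$$g+d\beta_1^2\ge(1+\kappa)\delta,\qquad\beta_1^2+\beta_2^2\le\frac{c\sigma^2}{1+\kappa}.\tag{4}$$

A *state* consists of a set $\mathcal A\subseteq U$ of active hubs and disjoint sets of $d$ leaves in $W$, one for each active hub. An active hub has variance $1/(1+g)$ in graph 1 and variance one in graph 2. In graph $i$, each of its leaves equals $\beta_i$ times the hub plus independent standard normal noise. All other variables are independent standard normals.

The entry $\Theta_1(u,u)$ equals $1+g+d\beta_1^2$ at an active hub and one at an inactive hub. By (3), all diagonal entries are $1+O(\delta)$. Each nonzero $\beta_i$ is at least $(1+\kappa)\lambda$. For $j=1$ the graphs coincide, and for $j=2,3$ every edge has a private endpoint.

After a common scaling by $1-O(\delta)$, all these pairs belong to $\mathcal G_d(\lambda,V_c)$. By (4), an estimate of $\Theta_1$ with error below $\delta/2$ determines $\mathcal A$.

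### 5.2. The Leaves Cannot Be Detected

Let $X_{i,v}\in\mathbb R^n$ be the observations of node $v$ in graph $i$. For an inactive hub $u$, let $W'$ be the set of unused leaves and define

$$L_v=\exp\sum_{i=1}^2\Big(\beta_iX_{i,u}^{\mathsf T}X_{i,v}-\tfrac12\beta_i^2|X_{i,u}|^2\Big),\qquad\Lambda_u=\binom{|W|}{d}^{-1}\sum_{\substack{S\subseteq W'\\|S|=d}}\prod_{v\in S}L_v.$$

**Lemma 1.** *Condition on the state and on all hub observations. If $|W'|\ge(1-p^{-\Omega(1)})|W|$ and $|X_{i,u}|^2\le(1+o(1))n$ for both $i$, then $\Lambda_u\ge1-o(1)$ with probability tending to one.*

*Proof.* We have $L_v=\exp(sZ_v-s^2/2)$ for independent standard normals $Z_v$. By (4), $s^2\le(2+o(1))\log|W|/(1+\kappa)$.

Put $\bar L_v=L_v\mathbf 1\{Z_v\le s+\nu\sqrt{\log p}\}$, for a small constant $\nu>0$. Then $\bar L_v\le|W|p^{-\nu}$ and $1-p^{-\nu^2/2}\le\mathbb E\bar L_v\le1$. Chebyshev's inequality gives $\sum_{W'}\bar L_v\ge(1-p^{-\Omega(1)})|W|$ with probability tending to one. Choosing the $d$ leaves successively shows that

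$$\Lambda_u\ge\left(\frac{\sum_{W'}\bar L_v-d\max_v\bar L_v}{|W|}\right)^d\ge(1-p^{-\Omega(1)})^d=1-o(1).\qquad∎$$

### 5.3. Completing the Lower Bound

**The case $\mu>0$.** Let $\omega=p^{\mu/(1+\kappa)-a}$. Give each state prior weight proportional to $\big(\omega/\binom{|W|}d\big)^{|\mathcal A|}$. Removing the star at a hub shows that each hub is active with probability at most $\omega$. With high probability, therefore, at least half the hubs are inactive and $W'$ satisfies the condition of Lemma 1.

Choose the inactive hub $u$ with the smallest $|X_{1,u}|^2$. Since $\log p=o(n)$, moderate deviations for chi-square variables give, in probability,

$$|X_{1,u}|^2/n=1-(\sqrt{2a}+o(1))\sigma,\qquad|X_{2,u}|^2/n=1+o(1).$$

Let $R$ be the total posterior mass of the states obtained by adding one star to the true state, divided by the posterior mass of the true state. Considering only stars at $u$, we obtain with high probability

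$$R\ge\omega\,(1+g)^{n/2}e^{-g|X_{1,u}|^2/2}\Lambda_u\ge p^{\mu/(1+\kappa)-\mu\sigma_0^2/\sigma^2-o(1)}\to\infty.$$

Now let $\hat{\mathcal A}$ be any estimate of $\mathcal A$. Given the data, each state arises at most once by adding a star to a state with active set $\hat{\mathcal A}$. Hence $\mathbb E[R\,\mathbf 1\{\hat{\mathcal A}=\mathcal A\}]\le1$, and so $\mathbb P[\hat{\mathcal A}=\mathcal A]\to0$.

Place two independent copies of the ensemble on disjoint node sets, exchanging the roles of the graphs in the second copy. Both matrix estimates then fail with probability tending to one.

**The case $\mu=0$.** Here $j=2$, $\alpha=0$ and $g=\beta_2=0$. Use one private hub. Under the empty state, $\Lambda_u$ is the likelihood ratio of a uniformly random star against no star. By Lemma 1, these two laws have total variation distance $o(1)$.

Include such a star in each graph independently with probability $1/2$. Any decoder gets both inclusion decisions wrong with probability $1/4-o(1)$. This proves Theorem 1. ∎

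## 6. PROOF OF THEOREM 2

Fix $\kappa>0$ so small that each graph supplies a *main batch* of $m=\lceil(1+\kappa)^2n_*\rceil$ samples and a separate *pilot batch* of $\lceil\kappa m\rceil$ samples. In this section,

$$\sigma=\sqrt{2\log p/m}\le\frac{\sigma_*}{1+\kappa},\qquad t=d\sigma^2,\qquad mt=2d\log p.$$

By (3), $\sigma+t=O(\delta)$. Keeping $\sigma_*$ fixed, replace $\lambda$ by $\min\{\lambda,\sigma_*\}$. This enlarges the class and leaves $w(\sigma_*)$ unchanged.

Constants may depend on $\kappa$. All remainder bounds are uniform over the class, so the decoder may use them. Statements about a given node or pair fail with probability $O(p^{-3})$, which allows a union bound.

We describe the estimation of $\Theta_1$, as the other graph is symmetric. When one graph is under discussion, write $\Sigma=\Theta^{-1}$, let $\theta_u$ be column $u$ of $\Theta$, and set

$$\langle x,y\rangle=x^{\mathsf T}\Sigma y,\qquad\|x\|^2=\langle x,x\rangle.$$

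Then $\langle x,\theta_u\rangle=x(u)$. For a sample $X$, the product $(x^{\mathsf T}X)(y^{\mathsf T}X)$ has variance $\|x\|^2\|y\|^2+\langle x,y\rangle^2$ and sub-exponential norm $O(\|x\|\|y\|)$. We use Bernstein's inequality for independent sums and for martingales [19, Ch. 2].

### 6.1. Pilot Estimates

Let $\hat\Sigma$ be the sample covariance of either batch. Gaussian covariance concentration [19, Ch. 6] and a union bound give, with probability $1-o(1)$,

$$|x^{\mathsf T}(\hat\Sigma-\Sigma)y|\le C\sigma\sqrt k\,\|x\|\|y\|\tag{5}$$

whenever the supports of $x$ and $y$ together have $k\le10d/\sqrt t$ nodes. In this range, $\sigma\sqrt k=o(1)$.

Choose a positive definite $\tilde\Theta$ of degree at most $d$ such that the pilot batch satisfies (5) with $\tilde\Sigma=\tilde\Theta^{-1}$ replacing $\Sigma$, including in the norms. The true matrix qualifies. It follows that $\tilde\Sigma-\Sigma$ also satisfies (5), with a larger constant. For $e=\tilde\theta_u-\theta_u$,

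$$\|e\|^2=e^{\mathsf T}(\Sigma-\tilde\Sigma)\tilde\theta_u\le C\sqrt t\,\|e\|\|\tilde\theta_u\|.$$

Rescale the variables so that $\tilde\Theta$ has unit diagonal. Then

$$\Theta(u,u)=1+o(1),\qquad\|\tilde\theta_u-\theta_u\|=O(\sqrt t).\tag{6}$$

By condition 4 of Definition 1, undoing this scaling multiplies errors by at most $1+o(1)$.

Define the unobservable statistic $\Theta^\circ(u,v)=2\Theta(u,v)-\theta_u^{\mathsf T}\hat\Sigma\theta_v$. For the main batch and a fixed set $B$ of at most $p^{a+o(1)}$ nodes, with probability $1-o(1)$,

$$\max_{u,v\in B}|\Theta^\circ(u,v)-\Theta(u,v)|\le(\sqrt{2a}+o(1))\sigma.\tag{7}$$

Indeed, there are at most $p^{2a+o(1)}$ distinct nonadjacent pairs, each with variance $(1+o(1))/m$. There are at most $p^{a+o(1)}$ other pairs, each with variance at most $(2+o(1))/m$.

For $x=\theta_u+e$ and $y=\theta_v+f$, the statistic $Q(x,y)=x(v)+y(u)-x^{\mathsf T}\hat\Sigma y$ satisfies

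$$Q(x,y)-\Theta^\circ(u,v)=-e^{\mathsf T}(\hat\Sigma-\Sigma)\theta_v-\theta_u^{\mathsf T}(\hat\Sigma-\Sigma)f-e^{\mathsf T}\hat\Sigma f.\tag{8}$$

Thus $Q(\tilde\theta_u,\tilde\theta_v)=\Theta^\circ(u,v)+O(t)$. If $d$ is bounded, this estimate has error at most $(\sqrt2+o(1))\sigma<\delta/2$, and we are done. From now on $d\to\infty$, so $\sigma+t=o(\sqrt t)$ and $\log p=o(mt)$.

Computing $Q(\tilde\theta_u,\tilde\theta_v)$ on the pilot batch gives a matrix $\check\Theta$ with entrywise error $O(\sigma+t)$. For each $u$ and each $S\not\ni u$ with $|S|\le d$, consider the vectors $\theta$ supported in $S\cup\{u\}$ that satisfy

$$\|\theta-\tilde\theta_u\|_{\tilde\Sigma}\le C\sqrt t,\qquad\max_v|\theta(v)-\check\Theta(u,v)|\le C(\sigma+t).$$

Let $\mathcal C_{u,S}$ be a maximal subset of these vectors that is $(\sqrt t/\log p)$-separated in $\|\cdot\|_{\tilde\Sigma}$. Its size is at most $(C\log p)^{d+1}=e^{o(mt)}$. Its elements, called *candidates*, satisfy

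$$\|\theta-\theta_u\|=O(\sqrt t),\qquad\max_v|\theta(v)-\theta_u(v)|=o(\sqrt t).\tag{9}$$

For $S=N_1(u)$, some candidate $\bar\theta$ has $\|\bar\theta-\theta_u\|=o(\sqrt t)$.

We now condition on the pilot batches, and $\hat\Sigma$ refers to a main batch. Let $H$ be the union of the graphs of the two pilot matrices. Its degree is at most $2d$.

### 6.2. Testing Candidate Neighborhoods

**Lemma 2.** *For each graph $i$ and node $u$, there is a test on the main batch of graph $i$ with the following properties, for independent sets $I$ of $H$ with $u\notin I$ and $|I|\le d$.*

1. *With probability $1-O(p^{-3})$, every such $I\subseteq N_i(u)$ is accepted.*
2. *Each such $I$ disjoint from $N_i(u)$ is accepted with probability at most $\exp(-m|I|\lambda^2/2+o(mt))$.*

*Proof.* Let $k=|I|$, and let $q$ have entries $\pm1$ on $I$ and zero elsewhere. In the $\tilde\Sigma$ inner product, $\tilde\Theta q$ represents the functional $x\mapsto q^{\mathsf T}x$. Its squared norm is $q^{\mathsf T}\tilde\Theta q=k$.

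We approximate this vector by a sparse one. Put $L=\lfloor t^{-1/2}\rfloor$ and start with $J=\emptyset$. Let $\phi$ be the $\tilde\Sigma$-orthogonal projection of $\tilde\Theta q$ onto the vectors supported in $J$. While some $(2d+1)$-sparse $x$ satisfies

$$|q^{\mathsf T}x-\phi^{\mathsf T}\tilde\Sigma x|>\sqrt{d/L}\,\|x\|_{\tilde\Sigma},$$

add its support to $J$. Each step raises $\|\phi\|_{\tilde\Sigma}^2$ by more than $d/L$, so there are at most $L$ steps. Applying (5) to $\tilde\Sigma-\Sigma$ gives

$$\|\phi\|^2\le k+o(d),\qquad|q^{\mathsf T}x-\langle\phi,x\rangle|\le o(\sqrt d)\|x\|\tag{10}$$

for all $(2d+1)$-sparse $x$.

Consider $Z_q=q^{\mathsf T}\tilde\theta_u+\phi(u)-\phi^{\mathsf T}\hat\Sigma\tilde\theta_u$. By (6) and (10), its mean is $q^{\mathsf T}\theta_u+o(d\sigma)$. Accept $I$ if $Z_q\ge k\lambda-\xi d\sigma$ for some choice of signs, where $\xi\to0$ sufficiently slowly.

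If $I\subseteq N_i(u)$, the correct signs give $q^{\mathsf T}\theta_u\ge(1-o(1))k\lambda$. Over these at most $2^d$ sets, the deviations of $Z_q$ are $O(\sqrt{d(d+\log p)/m})=o(d\sigma)$. This proves the first claim.

If $I$ is disjoint from $N_i(u)$, then $q^{\mathsf T}\theta_u=0$ and $\langle\phi,\tilde\theta_u\rangle=o(\sqrt d)$. Hence $Z_q$ is an average of variables $Y$ with mean $o(d\sigma)$, variance at most $k+o(d)$ and sub-exponential norm $O(\sqrt d)$. Since $\lambda=O(\sigma)$, we have $\log\mathbb Ee^{\lambda Y}\le k\lambda^2/2+o(t)$. Chernoff's bound and a union bound over the signs prove the second claim. ∎

Say that a set *passes in graph $i$* if all its subsets that are independent in $H$ are accepted.

### 6.3. Estimation from a List

**Lemma 3.** *Let $\mathcal L$ be a list of neighborhoods for $u$, independent of the main batch of graph 1. Suppose that $N_1(u)\in\mathcal L$ and $\log|\mathcal L|\le mb/2+o(mt)$, where $0\le b=O(t)$. For every $v$, including $v=u$, one can compute an interval of length $b+o(t)$ that contains $\Theta^\circ(u,v)$ with probability $1-O(p^{-3})$.*

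*Proof.* Let $\mathcal C=\bigcup_{S\in\mathcal L}\mathcal C_{u,S}$ and $\rho=\tilde\Theta(u,v)\in[-1,1]$. Fix $\gamma>0$ and a large constant $M$. For $s=\pm1$, put $c_s=(1+s\rho+\gamma)^{-1}$.

*The procedure.* Maintain a weight $\pi_{\theta,s}$ for each $(\theta,s)\in\mathcal C\times\{\pm1\}$, initially $1/(2|\mathcal C|)$. Before reading the next sample $X$, compute

$$x=\frac{\sum\pi_{\theta,s}c_s\theta}{\sum\pi_{\theta,s}c_s},\qquad h=\frac{\sum\pi_{\theta,s}\,sc_s(\theta-x)}{\sum\pi_{\theta,s}},\qquad y=\tilde\theta_v+Mh.$$

After reading it, define

$$F_u(z)=z(u)-(z^{\mathsf T}X)(x^{\mathsf T}X),\qquad F'_v(z)=z(v)-(z^{\mathsf T}X)(y^{\mathsf T}X),$$

$$G_{\theta,s}=c_sF_u(\theta-x)+sc_sF'_v(\theta-x)-F'_v(h).$$

Multiply $\pi_{\theta,s}$ by $\varphi(G_{\theta,s})$, where $\varphi(G)=\max\{1+G,1/2\}$.

*The total weight.* By (9), $\|x-\theta_u\|$, $\|y-\theta_v\|$ and $\|h\|$ are $O(\sqrt t)$. Each $G_{\theta,s}$ therefore has conditional sub-exponential norm $O(\sqrt t)$. The choices of $x$ and $h$ give $\sum\pi_{\theta,s}G_{\theta,s}=0$.

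Since $\varphi(G)\le1+G+4|G|^3$, the expected final total weight is at most $\exp(O(mt^{3/2}))$. By Markov's inequality, the total is at most $e^{o(mt)}$. Indexing the steps by $l$, we obtain for every $(\theta,s)$

$$\frac1m\sum_{l=1}^m\log\varphi(G_{\theta,s}^{(l)})\le\frac b2+o(t).\tag{11}$$

*The accurate candidate.* Take $G=G_{\bar\theta,s}$, and put $z=\bar\theta-x$, $e=\theta_u-x$ and $f=\theta_v-y$. Conditionally on the past,

$$\mathbb EG=c_s\|z\|^2+sc_s\langle e,f\rangle+M\|h\|^2-\langle h,\theta_v-\tilde\theta_v\rangle+o(t).$$

We have $\|x+sy\|^2=2(1+s\rho)+o(1)$. By (9), also $\langle z,x+sy\rangle=z(u)+sz(v)+O(t)=o(\sqrt t)$. The variance formula for Gaussian products gives

$$(\mathbb EG^2)^{1/2}\le c_s\sqrt{2(1+s\rho)}\,\|z\|+2\|h\|+o(\sqrt t).$$

Because $c_s(1+s\rho)\le1$, the coefficient of $\|z\|^2$ in the resulting bound on $\mathbb EG-\frac12\mathbb EG^2$ is nonnegative. Using $\log\varphi(G)\ge G-G^2/2-O(|G|^3)$, we get

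$$\mathbb E\log\varphi(G)\ge sc_s\langle e,f\rangle+M\|h\|^2-C_\gamma\sqrt t\,\|h\|-o(t).$$

The constant $C_\gamma$ does not depend on $M$. Choosing $M\ge C_\gamma^2/(4\gamma)$ makes the right side at least $sc_s\langle e,f\rangle-\gamma t-o(t)$.

Since $|\log\varphi(G)|\le2|G|$, the average in (11) differs from the average of its conditional means by $O(\sigma\sqrt t)=o(t)$. With $E=m^{-1}\sum_l\langle e_l,f_l\rangle$, it follows that

$$sE\le(1+s\rho+\gamma)\big(b/2+\gamma t+o(t)\big),\qquad s=\pm1.$$

Thus $E$ lies in a known interval of length $(1+\gamma)(b+2\gamma t)+o(t)$.

*The estimate.* Define

$$T=\frac1m\sum_{l=1}^m\Big(x_l(v)+y_l(u)-(x_l^{\mathsf T}X_l)(y_l^{\mathsf T}X_l)\Big).$$

Its $l$th term has conditional mean $\Theta(u,v)-\langle e_l,f_l\rangle$. Consequently, $T+E-\Theta^\circ(u,v)$ is an average of martingale differences. These have sub-exponential norm $O(\sqrt t)$, so the average is $o(t)$. Translating the interval for $E$ by $T$, and letting $\gamma\to0$ sufficiently slowly, proves the lemma. ∎

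### 6.4. Using the Shared Cluster

Consider three families of possible neighborhoods of size at most $d$, each with an associated number $\chi$.

| Case | Node $u$ | Allowed neighbors | $\chi$ |
|---|---|---|---|
| (i) | private | all nodes | $\sigma_*^2$ |
| (ii) | cluster | cluster nodes | $\sigma_*^2-\lambda^2$ |
| (iii) | cluster | all nodes | $\max\{\sigma_*^2-\lambda^2,\alpha\sigma_*^2\}$ |

**Lemma 4.** *In each case and for every $v$, one can compute an interval of length $d[\chi]_\lambda/(1+\kappa)+o(t)$. If $N_1(u)$ belongs to the family, the interval contains $\Theta^\circ(u,v)$ with probability $1-O(p^{-3})$.*

*Proof.* In case (i), let $\mathcal L$ be the whole family. In cases (ii) and (iii), keep the sets $S$ for which $S\cap V_c$ passes in graph 2. For a cluster node, $N_1(u)\cap V_c=N_2(u)\cap V_c$, so the true neighborhood is kept.

For the analysis, assign to each $S$ a maximal subset $I(S)$ of $S\setminus N_1(u)$ that is independent in $H$. Every other element of $S$ lies in $N_1(u)$ or is adjacent in $H$ to $I(S)$. Hence at most $2^d(2d^2+1)^d=e^{o(mt)}$ sets share the same $I(S)$.

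A node of $I(S)$ has at most $p=e^{m\sigma^2/2}$ possible locations, or at most $p^{\alpha+o(1)}$ if it is private. In cases (ii) and (iii), Lemma 2 supplies a factor $e^{-m\lambda^2/2}$ for each cluster node of $I(S)$. Therefore

$$\mathbb E\,\#\{S\in\mathcal L:|I(S)|=k\}\le\exp\left(\frac{mk\chi}{2(1+\kappa)}+o(mt)\right).\tag{12}$$

If $\chi>\lambda^2$, apply Markov's inequality and then Lemma 3 with $b=d\chi/(1+\kappa)$.

Suppose instead that $\chi\le\lambda^2$. Then $\lambda^2\ge\sigma^2/2$. Keep only those sets of $\mathcal L$ that also pass in graph 1. By independence of the two main batches, (12) gains a factor $e^{-mk\lambda^2/2+o(mt)}$ and becomes $\exp(-\Omega(k\log p)+o(d\log p))$. Thus every surviving set has $|I(S)|=o(d)$.

The candidates on all sets with this property form a family of size $e^{o(mt)}$ that is fixed given the pilots. Bernstein's inequality gives $(\theta-\theta_u)^{\mathsf T}(\hat\Sigma-\Sigma)\theta_u=o(t)$ throughout that family.

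Let $\hat\theta$ maximize $\ell(\theta)=\theta(u)-\theta^{\mathsf T}\hat\Sigma\theta/2$ over the candidates on surviving sets. We have

$$\ell(\theta_u+e)-\ell(\theta_u)=-e^{\mathsf T}(\hat\Sigma-\Sigma)\theta_u-\tfrac12e^{\mathsf T}\hat\Sigma e.$$

Comparison with $\bar\theta$, together with (5), gives $\|\hat\theta-\theta_u\|=o(\sqrt t)$.

Now apply (8) to $Q(\hat\theta,\tilde\theta_v)$. The first and third terms are $o(t)$ by (5). The second is $O(\sigma\sqrt t)=o(t)$, because $\tilde\theta_v$ is independent of the main batch. This gives an interval of length $o(t)$.

If a required list is empty or too large, return any interval of the prescribed length. ∎

### 6.5. Completing the Decoder

Call $u$ *ordinary* if it lies in $V_c$ and has no private neighbor in $\mathcal G_1$. Let $B$ be the set of nodes within distance two of a private node in $\mathcal G_1$. Then $|B|\le p^{\alpha+o(1)}$, and $B$ contains every non-ordinary node together with its neighbors. We apply (7) both to $B$ and to $V$.

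For private $u$, extend the interval from case (i) by $\sqrt{2\alpha}\sigma$ at both ends. The resulting interval $K_{uv}$ has length at most $A_2(\sigma_*)/(1+\kappa)+o(\delta)$.

For $u\in V_c$, let $J$ be the interval from case (iii), and let $J'$ be its intersection with the interval from case (ii). Extend $J$ by $\sqrt{2\alpha}\sigma$ and $J'$ by $\sqrt2\sigma$ at both ends. Let $K_{uv}$ be the convex hull of the results, omitting $J'$ if it is empty. Since $J'\subseteq J$,

$$|K_{uv}|\le\max\big\{|J'|+2\sqrt2\sigma,\ |J|+(\sqrt2+\sqrt{2\alpha})\sigma\big\}\le\frac{w(\sigma_*)}{1+\kappa}+o(\delta).$$

Let $T_{uv}$ be the midpoint of $K_{uv}$. Lemma 4 and (7) show that

$$|T_{uv}-\Theta(u,v)|\le\frac{\delta}{2(1+\kappa)}+o(\delta)\tag{13}$$

whenever $u$ is ordinary or both nodes lie in $B$. Return

$$\hat\Theta(u,v)=\operatorname{median}\{T_{uv},T_{vu},0\}.$$

If the nodes are equal or adjacent, both $T_{uv}$ and $T_{vu}$ satisfy (13), and the median lies between them. Otherwise $\Theta(u,v)=0$ and at least one of them satisfies (13). In that case the median has absolute value at most $\min\{|T_{uv}|,|T_{vu}|\}$.

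After undoing the scaling, every entry has error below $\delta/2$ with probability tending to one. This proves Theorem 2. ∎

## 7. CONCLUSION

Under (2), the estimation bound of [1] can be raised to $n_*$ and asymptotically no further. The threshold is the same whether one or both matrices must be accurate. It needs no condition number bound, although the hard instances are disjoint stars. A shared edge set helps only by making weak neighbors easier to locate, and Corollary 1 gives the largest resulting saving.

The decoder uses exhaustive search. We have not treated polynomially growing degree, or the range in which both $d\delta$ and $d\lambda^2/\delta$ diverge.
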